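# Exponential complexity of nonlinear equations with box constraints under the Poincaré–Miranda condition and a uniformly nonsingular Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** A square nonlinear system on a box has exactly one solution if it satisfies the strict Poincaré–Miranda sign condition and its Jacobian is nowhere singular. We show that this solution can still be exponentially hard to find. Every randomized method that evaluates the function and its derivatives in $[-1,1]^n$ needs $e^{\Omega(n)}$ evaluations, in the worst case, to bring the residual below a fixed constant. This holds although the Jacobian, its inverse and its Lipschitz constant are bounded on the box by a large constant independent of $n$. A projected Newton method with random restarts matches the bound up to the base of the exponential. More generally, let the leading principal submatrices of certain orders be uniformly nonsingular, and let $w$ be the largest gap between these orders. For fixed accuracy and any sufficiently large fixed constant in the bounds, polynomially many evaluations suffice if and only if $w=O(\log n)$. For explicit piecewise polynomial systems with the sign condition, finding either an approximate solution or a nearly singular Jacobian is PPAD-hard.

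**Keywords** Nonlinear equations · Box constraints · Newton's method · Active set · Poincaré–Miranda theorem · Lower complexity bounds

**Mathematics Subject Classification** 65H10 · 65Y20 · 90C30 · 68Q17

## 1 Introduction

This paper studies the cost of solving

$$F(x)=0,\qquad x\in\Omega:=[-1,1]^n, \tag{1}$$

where $F$ maps an open neighbourhood of $\Omega$ into $\mathbb R^n$ and has a continuous Jacobian $J$.

Trust-region and Newton-type methods for (1), such as [3, 13, 25], keep their iterates in $\Omega$ and monitor the function $f:=\frac12\|F\|^2$. Kimiaei [16] combines a nonmonotone acceptance test and an adaptive radius with projected, active-set and exact Newton steps, and compares the resulting methods by how often they fail to find a solution. The global theory of these methods, however, only provides stationary points of $f$ on $\Omega$. This raises a basic question. Can any choice of direction, radius or acceptance rule guarantee a *solution* at moderate cost, at least for regular problems?

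Two classical hypotheses give this question a precise meaning.

The first is the Poincaré–Miranda condition [19]: each $F_i$ is positive on the facet $x_i=1$ and negative on the facet $x_i=-1$. It certifies that the box contains a solution.

The second is that $J$ is nonsingular throughout $\Omega$. Together with the first, it makes the solution unique. The same degree argument underlies Kellogg's uniqueness theorem for fixed points [15] and Dierker's theorem on economic equilibria [8].

There are good reasons to expect such problems to be easy. Suppose that $\kappa$ bounds $\|J\|$, $\|J^{-1}\|$ and the Lipschitz constant of $J$. Then $\|\nabla f\|\ge\|F\|/\kappa$, and every path $F(x(t))=(1-t)F(x^0)$ of the global Newton method [23] has length at most $\kappa\|F(x^0)\|$. If the bounds held on all of $\mathbb R^n$, the damped Newton method would reach accuracy $\varepsilon$ in $O(1+\kappa^3\|F(x^0)\|+\log\log(1/\varepsilon))$ steps [21]. On a box, the only remaining obstacle is the boundary, and there the sign condition says that $-F$ points inward.

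Nevertheless, the answer is negative. Our results are as follows.

(a) There is an absolute constant $\kappa$ for which, under both hypotheses, every randomized method that evaluates $F$ and its derivatives in $\Omega$ needs $e^{\Omega(n)}$ evaluations in the worst case (Theorem 1). Until then, with overwhelming probability, a fixed fraction of the equations remains violated by a fixed amount.

(b) Suppose that the leading principal submatrices of $J$ of certain orders are also uniformly nonsingular on $\Omega$, and let $w$ be the largest gap between consecutive orders. For sufficiently large fixed $\kappa$ and fixed accuracy, the randomized complexity lies between $e^{\Omega(w)}$ and $ne^{O(w)}$ (Theorem 3 and Corollary 2).

(c) For explicit piecewise polynomial systems with the sign condition and polynomially bounded $\kappa$, it is PPAD-hard to find either an approximate solution or a point where the bound on $J^{-1}$ fails (Theorem 2).

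Exponential lower bounds for Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis [11]. Randomized, Euclidean and smooth versions of this hardness appear in [1, 22, 4]. These results do not cover a uniformly nonsingular Jacobian. In the other direction, Su, Zhang and Zhao [24, Theorem 4.2] prove an exponential lower bound for deterministic methods that seek a stationary point of a uniformly nondegenerate indefinite function in a ball. Their result needs only a moderate condition number, but the existence of the solution is promised rather than enforced by a boundary condition. To our knowledge, Theorem 1 is the first exponential lower bound with both the sign condition and a uniformly nonsingular Jacobian.

The main new tool is a transformation that turns a suitable fixed point problem into a system (1). It enforces the sign condition and removes all singularities of the Jacobian away from approximate fixed points. The other ingredients adapt known ideas, which are credited where they are used.

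Section 2 defines the problem classes, and Sect. 3 describes the transformation. The lower bounds are proved in Sect. 4. Section 5 presents an active-set Newton method that gives the upper bound, and Sect. 6 contains some final remarks.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_C$ for the projection onto a closed convex set $C$, and $t_+:=\max\{t,0\}$. The principal submatrix of $J$ with index set $I$ is $J_{II}$. The first $k$ components of $F$ form $F^{[k]}$, the leading $k\times k$ submatrix of $J$ is $J^{[k]}$, and $\Omega_k:=[-1,1]^k$. A bound on the norm of an inverse includes the assertion that the inverse exists.

## 2 Problem classes

We first fix the assumptions and the model of computation, and then record the existence and uniqueness result that they imply.

### 2.1 Assumptions and admissible methods

**Assumption 1** If $x\in\Omega$ and $|x_i|=1$, then $x_iF_i(x)\ge1$.

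**Assumption 2** With a constant $\kappa\ge1$, the following hold for all $x,x'\in\Omega$:

(a) $\|J(x)\|\le\kappa$ and $\|J(x)-J(x')\|\le\kappa\|x-x'\|$;

(b) $\|J(x)^{-1}\|\le\kappa$.

Let $\mathcal F_n(\kappa)$ be the class of maps satisfying both assumptions. The local theory of active-set Newton steps [13, 16] also requires a principal submatrix of $J$ to be nonsingular. To measure the global value of such a requirement, let

$$\mathcal K=\{k_1,\dots,k_m\},\qquad 0=:k_0<k_1<\dots<k_m=n,\qquad w:=\max_j\,(k_j-k_{j-1}).$$

We denote by $\mathcal F_n(\kappa,\mathcal K)$ the class of all $F\in\mathcal F_n(\kappa)$ such that $\|J^{[k]}(x)^{-1}\|\le\kappa$ for all $x\in\Omega$ and $k\in\mathcal K$. Thus $\mathcal F_n(\kappa,\{n\})=\mathcal F_n(\kappa)$. In contrast to the Gale–Nikaido condition [9], only leading submatrices are involved.

A *method* chooses query points $x^1,x^2,\ldots\in\Omega$. At each of them it receives the value of $F$ and of all its derivatives that exist. Every query is a measurable function of the previous answers and a random seed, and the output counts as the last query. All other computation is free. With exact Jacobians, the algorithms of [16] are methods in this sense, for any memory length, radius rule or restart strategy.

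### 2.2 Existence and uniqueness

For $k\in\mathcal K$, we split $x=(u,v)\in\Omega_k\times\Omega_{n-k}$. A pair $(z,v)\in\mathbb R^k\times\Omega_{n-k}$ is called *admissible* if $\|z\|_\infty<1$.

**Lemma 1** *Let $F\in\mathcal F_n(\kappa,\mathcal K)$ and $k\in\mathcal K$. For every admissible pair $(z,v)$, the equation $F^{[k]}(u,v)=z$ has exactly one solution $u=U_k(z,v)$ in $\Omega_k$. For any two admissible pairs,*

$$\|U_k(z,v)-U_k(z',v')\|\le\kappa\|z-z'\|+\kappa^2\|v-v'\|. \tag{2}$$

*Proof* If $|u_i|=1$, then $u_i(F_i(u,v)-z_i)>0$. Hence the linear homotopy between $F^{[k]}(\cdot,v)-z$ and the identity has no zero on the boundary of $\Omega_k$, and the degree equals one [20, Chapter 6]. Since $\det J^{[k]}$ has constant sign, there is exactly one zero, and it is interior.

By the implicit function theorem, the partial derivatives of $U_k$ are $(J^{[k]})^{-1}$ and $-(J^{[k]})^{-1}\partial_vF^{[k]}$. The set of admissible pairs is convex, so (2) follows. □

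## 3 Removing singularities from a fixed point problem

We call a subspace $V\subseteq\mathbb R^n$ *$(\rho,\tau)$-spread* if every $y\in V$ satisfies $|y_i|\ge\tau\|y\|/\sqrt n$ for all but at most $\rho n$ indices. The transformation applies to the following data.

**Assumption 3** Let $\xi\in(0,\frac12]$, $\tau\in(0,1]$, $K\ge1$ and $\rho:=\xi^2/12$. The subspace $V$ is $(\rho,\tau)$-spread, with orthogonal projector $\Pi$. The map $g:\mathbb R^n\to[-\frac12,\frac12]^n$ is of class $C^2$ and satisfies $g(x)=g(\Pi x)$. Both $g$ and $g'$ are $K$-Lipschitz.

Fix odd nondecreasing $C^2$ functions $\varphi,\psi:\mathbb R\to\mathbb R$ with

$$\varphi(t)=1\ \ (t\ge1),\qquad \psi(t)=t\ \ (0\le t\le1),\qquad \psi(t)=2\ \ (t\ge3),\qquad \psi'\le1 .$$

They may be chosen of class $C^\infty$, or piecewise polynomial with rational coefficients. Put

$$H:=4/\xi,\qquad A:=K/(\rho\tau^2),\qquad B:=1+2AH,\qquad d(x):=x-g(x),$$

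and define

$$F_i(x):=2\varphi\Big(\frac{2d_i(x)}{\xi}\Big)+\frac1B\Big[x_i+AH\,\psi\Big(\frac{(\Pi x)_i}{H}\Big)\Big]. \tag{3}$$

Far from a fixed point, the first term of (3) is saturated in many components. The derivatives of these components do not involve $g$, and they measure the change of $\Pi x$ with a large gain $A$. Because $V$ is spread, any sufficiently large set of components is enough for this measurement. Since $g$ depends only on $\Pi x$, this controls every direction in which $I-g'$ could be singular.

**Proposition 1** *Let Assumption 3 hold, and let $F$ be given by (3). There is a constant $\kappa$, bounded by a fixed polynomial in $K$, $1/\xi$ and $1/\tau$, such that Assumption 2 (a) holds and the following statements are true for every $x\in\Omega$.*

(a) *$\|F(x)\|_\infty\le3$, and $\operatorname{sign}(x_i)F_i(x)\ge1$ whenever $|x_i|\ge\frac34$. In particular, Assumption 1 holds.*

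(b) *If $\|d(x)\|\ge\xi\sqrt n$, then $|F_i(x)|\ge1$ for at least $4\rho n$ indices.*

(c) *If $\|d(x)\|\ge\xi\sqrt n$ or $g'(x)=0$, then $\|(J(x)_{II})^{-1}\|\le\kappa$ for every index set with $|I|\ge(1-\rho)n$.*

*Proof* The second term of (3) has modulus at most one on $\Omega$. Hence $\|F\|_\infty\le3$, and

$$|d_i(x)|\ge\xi/2\quad\Longrightarrow\quad\operatorname{sign}(d_i(x))\,F_i(x)\ge1. \tag{4}$$

If $|x_i|\ge\frac34$, then $d_i(x)$ has the sign of $x_i$ and $|d_i(x)|\ge\frac14\ge\xi/2$. This proves (a).

Suppose that $\|d(x)\|\ge\xi\sqrt n$, and let $N$ be the number of indices with $|d_i(x)|\ge\xi/2$. Since $\|d(x)\|_\infty\le\frac32$, we have $\xi^2n\le\frac94N+\frac14\xi^2n$. Therefore

$$N\ge\xi^2n/3=4\rho n, \tag{5}$$

and (b) follows from (4).

Next, let $D$ and $\Psi$ be the diagonal matrices with entries

$$D_i:=\frac{4B}{\xi}\,\varphi'\Big(\frac{2d_i(x)}{\xi}\Big)\ge0,\qquad \Psi_i:=\psi'\Big(\frac{(\Pi x)_i}{H}\Big)\in[0,1].$$

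Since $g'(x)=g'(x)\Pi$, differentiation gives

$$BJ(x)v=v+Dv+A\Psi\Pi v-Dg'(x)\Pi v. \tag{6}$$

The norm of a diagonal matrix is the largest modulus of its entries. Thus $D$ and $\Psi$ are bounded and Lipschitz, with constants polynomial in $K,1/\xi,1/\tau$ and independent of $n$. This yields Assumption 2 (a).

To prove (c), let $v$ be supported in $I$, and put $y:=\Pi v$ and $z:=(BJ(x)v)_I$. By (6),

$$v_i+\frac{A\Psi_i}{1+D_i}\,y_i=\frac{D_i}{1+D_i}\,(g'(x)y)_i+\frac{z_i}{1+D_i}\qquad(i\in I). \tag{7}$$

Multiply by $y_i$ and sum over $I$. Since $\sum_{i\in I}v_iy_i=v^T\Pi v=\|y\|^2$, we obtain

$$\|y\|^2+A\sum_{i\in I}\frac{\Psi_i\,y_i^2}{1+D_i}\le\|g'(x)\|\,\|y\|^2+\|y\|\,\|z\|. \tag{8}$$

We claim that $\|y\|\le\|z\|$. This is immediate from (8) if $g'(x)=0$. Otherwise, consider

$$S:=\{i\in I:\ |d_i(x)|\ge\xi/2,\ |(\Pi x)_i|\le H\}.$$

As $\|\Pi x\|^2\le n$, at most $n/H^2\le\rho n$ components of $\Pi x$ exceed $H$ in modulus. Together with (5) and $|I|\ge(1-\rho)n$, this gives $|S|\ge2\rho n$.

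On $S$ we have $D_i=0$ and $\Psi_i=1$. Since $y\in V$, at least $\rho n$ indices in $S$ satisfy $y_i^2\ge\tau^2\|y\|^2/n$. The second term in (8) is therefore at least $A\rho\tau^2\|y\|^2=K\|y\|^2$, which proves the claim.

Now (7) gives

$$\|v\|\le(1+A+K)\|z\|=B(1+A+K)\,\|J(x)_{II}v_I\|,$$

and (c) follows. □

## 4 Lower bounds

Section 4.1 constructs a hard map $g$ for which Proposition 1 (c) applies at *every* point of the box. The main theorem is proved in Sect. 4.2, and Sect. 4.3 treats explicitly given systems.

### 4.1 Some technical results

The first lemma is a standard estimate of the type used for Kashin subspaces [14] and erasure-robust frames [27].

**Lemma 2** *For every $\rho\in(0,\frac12]$ there is $\alpha>0$ with the following property. For all large $n$, some subspace $V\subseteq\mathbb R^n$ of dimension $\lceil\alpha n\rceil$ is $(\theta,\theta/24)$-spread for both $\theta=\rho$ and $\theta=\frac12$. In particular,*

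$$\|y\|_1\ge\sqrt n\,\|y\|/96\qquad(y\in V). \tag{9}$$

*Proof* Let $k:=\lceil\alpha n\rceil\le n$, and let $\Gamma$ be an $n\times k$ standard Gaussian matrix. Then $\|\Gamma\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$ [26, Corollary 5.35]. Put $\eta:=(\rho^3/1152)^{1/2}$, and take an $\eta$-net of the unit sphere of $\mathbb R^k$ with at most $(3/\eta)^k$ points.

For a net point $u^0$, the events $|(\Gamma u^0)_i|<\theta/4$ are independent, and each has probability at most $\theta/4$. By Hoeffding's inequality, more than $\theta n/2$ of them occur with probability at most $e^{-\theta^2n/8}$. Choose $\alpha$ with $\alpha\log(3/\eta)\le\rho^2/16$. For large $n$, a union bound gives a matrix $\Gamma$ with $\|\Gamma\|\le3\sqrt n$ for which this happens for no net point and neither value of $\theta$.

Let $u$ be a unit vector, and let $u^0$ be a net point within distance $\eta$. The number of components of $\Gamma(u-u^0)$ with modulus above $\theta/8$ is at most $576\eta^2n/\theta^2\le\theta n/2$. Hence all but at most $\theta n$ components of $\Gamma u$ have modulus at least $\theta/8\ge\theta\|\Gamma u\|/(24\sqrt n)$.

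Thus $\Gamma$ is injective and its range has the required property. The case $\theta=\frac12$ gives (9). □

We next need a Lipschitz map whose only approximate fixed points lie at the end of a long chain. The use of a fan of planar sectors for this purpose is due to Lin and Sternfeld [18].

Let $T\ge2$ be an integer, and let $e^0,\dots,e^T$ be the unit vectors of $\mathbb R^{T+1}$. Let $\gamma:[0,T]\to\mathbb R^{T+1}$ be the piecewise linear path with $\gamma(j)=e^j$, and put

$$X:=\{r\gamma(s): r\ge0,\ 0\le s\le T\},\qquad X^*:=\{r\gamma(s)\in X: r>\tfrac34,\ s>T-1\}.$$

Thus $X$ consists of the nonnegative vectors supported on two consecutive indices, and it is a union of $T$ convex sectors. Define $h:X\to X$ by $h(r\gamma(s)):=\bar r\gamma(\bar s)$, where

$$\bar r:=1-(1-|4r-1|)_+\,P_{[0,1]}(2s-1),\qquad
\bar s:=\begin{cases}0,&r\le\frac14,\\ P_{[0,T]}\big(s+P_{[-1,1]}(8r-5)\big),&r>\frac14.\end{cases}$$

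In particular, $h(0)=e^0$ and $\|h\|_1\le1$.

**Lemma 3** *The map $h$ has the following properties.*

(a) *On each sector, $h$ is $36$-Lipschitz in the $\ell_1$-norm.*

(b) *$h=e^T$ on $X^*$, and $\|b-h(b)\|_1\ge\frac1{20}$ for $b\in X\setminus X^*$.*

(c) *If $b$ is supported in $\{0,\dots,\ell\}$ with $\ell<T$, then $h(b)$ is supported in $\{0,\dots,\ell+1\}$.*

*Proof* (a) As $r\downarrow\frac14$, we have $\bar s\to(s-1)_+$. This limit is zero if $s\le1$, while $\bar r\to0$ if $s\ge1$. Hence $h$ is continuous.

On a sector, the differentials of $r$ and $s$ with respect to $b=r\gamma(s)$ satisfy $|dr|\le\|db\|_1$ and $|ds|\le\|db\|_1/r$. Using $(1-|4r-1|)_+\le4r$, we obtain $|d\bar r|\le12\|db\|_1$ and $|d\bar s|\le12\|db\|_1$ on each smooth piece. Since $\gamma$ is $2$-Lipschitz, $\|dh\|_1\le|d\bar r|+2|d\bar s|\le36\|db\|_1$.

(b) The first assertion follows from the definition. For the second, note that $\|\gamma(s)-\gamma(\bar s)\|_1\ge\min\{|s-\bar s|,1\}$. Also $\|b-h(b)\|_1\ge|r-\bar r|$, so the triangle inequality gives

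$$\|b-h(b)\|_1\ge\tfrac12\max\{r,\bar r\}\,\min\{|s-\bar s|,1\}.$$

Three cases cover $X\setminus X^*$, where we take $s=0$ if $b=0$.

- If $r\le\frac34$, and either $r\ge\frac12$ or $s\le\frac12$, then $\bar r=1$ and $|r-\bar r|\ge\frac14$.
- If $r<\frac12$ and $s>\frac12$, then $\bar s\in\{0,(s-1)_+\}$, so $|s-\bar s|\ge\frac12$. Moreover, $\max\{r,\bar r\}\ge\max\{r,1-4r\}\ge\frac15$.
- If $r>\frac34$ and $s\le T-1$, then $\bar r=1$ and $\bar s=s+1$.

The bound follows in each case.

(c) This follows from $\bar s\le s+1$. □

We now place the fan in the box. In the rest of Sect. 4.1 and in Sect. 4.2, let

$$\xi:=10^{-5},\quad\rho:=\xi^2/12,\quad\tau:=\rho/24,\quad\delta:=1/200,\quad\nu:=10^{-11},$$

and take $V$ from Lemma 2. Given unit vectors $y^0,\dots,y^T\in V$, let $\sigma^j\in\{\pm1\}^n$ be the sign vector of $y^j$, with $\operatorname{sign}(0):=1$. Define

$$a_j(x):=\frac{2\,x^Ty^j}{\|y^j\|_1},\qquad
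b_j(x):=\Big(a_j(x)-\max\big(\{\delta\}\cup\{a_i(x):|i-j|\ge2\}\big)\Big)_+ .$$

Components $b_i(x)$ and $b_j(x)$ with $|i-j|\ge2$ cannot both be positive, so $b(x)\in X$. Note that $a_j(\sigma^j/2)=1$. We call the family $(y^j)$ *separated* if $|a_j(\sigma^i/2)|\le\delta$ for all $i\ne j$.

Fix a function $\chi\in C^\infty(\mathbb R)$ supported in $[-1,1]$ with $\int\chi^2=1$. Let $\omega\in\mathbb R^n$ have independent components with density $p:=\chi^2$, and put

$$g_0(x):=\frac12\sum_{j=0}^Th_j(b(x))\,\sigma^j,\qquad g(x):=\mathbb E_\omega\,g_0(x+\nu\omega). \tag{10}$$

Let $\mathcal B(x)$ be the closed ball of radius $2\nu\sqrt n$ around $x$. The values of $g$ near $x$ depend only on the values of $g_0$ on $\mathcal B(x)$.

**Lemma 4** *The map $g$ is of class $C^\infty$ and satisfies Assumption 3 with an absolute constant $K$. If the family $(y^j)$ is separated, then every $x\in\Omega$ satisfies at least one of the following conditions:*

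(i) *$\|x-g(x)\|\ge\xi\sqrt n$;*

(ii) *$g'(x)=0$ and $a_T(x)>\delta$.*

*Proof* By (9), each $a_j$ is $192/\sqrt n$-Lipschitz. The vector $b(x)-b(x')$ has at most four nonzero components, so

$$\|b(x)-b(x')\|_1\le1536\,\|x-x'\|/\sqrt n. \tag{11}$$

Since $b$ is piecewise affine, every segment splits into finitely many pieces, each of which is mapped into one sector. By Lemma 3 (a), $g_0$ is therefore Lipschitz with constant $K_0:=18\cdot1536<3\cdot10^4$.

Consequently, $g$ is smooth and $K_0$-Lipschitz. Its values lie in $[-\frac12,\frac12]^n$, and $g(x)=g(\Pi x)$ because $a_j(x)=a_j(\Pi x)$. Differentiating the density shows that the derivative of $g'$ in a direction $v$ is

$$-\frac1\nu\,\mathbb E_\omega\Big[g_0'(x+\nu\omega)\sum_iv_i\frac{p'(\omega_i)}{p(\omega_i)}\Big].$$

The quotients are independent and centred, with variance at most $4\int(\chi')^2$. Hence this matrix has norm at most $2K_0\|\chi'\|_{L^2}\|v\|/\nu$. This proves the first assertion.

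Now let the family be separated, and let $x'\in\mathbb R^n$ satisfy $b(x')\notin X^*$. Put $c:=h(b(x'))$ and $z:=g_0(x')$. Then $|a_j(z)-c_j|\le\delta$ for every $j$.

If $c_j=0$, this gives $b_j(z)=0$. If $c_j>0$, then $c_i=0$ whenever $|i-j|\ge2$, and so $b_j(z)=(a_j(z)-\delta)_+$. Hence $\|b(z)-c\|_1\le4\delta=\frac1{50}$. Lemma 3 (b) and (11) now imply

$$\|x'-g_0(x')\|\ge\frac{\frac1{20}-\frac1{50}}{1536}\sqrt n>1.9\cdot10^{-5}\sqrt n .$$

If $\mathcal B(x)$ contains such a point $x'$, then

$$\|x-g(x)\|\ge(1.9\cdot10^{-5}-2\nu-3K_0\nu)\sqrt n\ge\xi\sqrt n,$$

and (i) holds. Otherwise $b(\mathcal B(x))\subseteq X^*$. Then $g$ is constant near $x$, and $b_T(x)>0$, so (ii) holds. □

### 4.2 The main lower bound

It remains to show that a method can uncover the chain only one link at a time. We use the random-subspace argument familiar from lower bounds in optimization, see for example [5].

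**Theorem 1** *There are absolute constants $\kappa_0\ge1$, $c>0$ and $n_0$ such that the following holds. For every $n\ge n_0$ and every randomized method making at most $e^{cn}$ queries in $\Omega$, there is a $C^\infty$ map $F\in\mathcal F_n(\kappa_0)$ for which, with probability at least $1-e^{-cn}$, every query point $x$ satisfies*

$$|F_i(x)|\ge1\quad\text{for at least } cn \text{ indices } i. \tag{12}$$

*Moreover, $F$ has the properties in Proposition 1 (a), and $\|(J(x)_{II})^{-1}\|\le\kappa_0$ for all $x\in\Omega$ and $|I|\ge(1-c)n$.*

*Proof* Let $\alpha$ be given by Lemma 2, and put

$$\beta:=\frac{\delta^2}{2\cdot384^2},\qquad c:=\min\{\alpha\beta/4,\ \rho\},\qquad T:=\lceil e^{cn}\rceil .$$

Draw $y^0,\dots,y^T$ independently and uniformly from the unit sphere of $V$. Define $F$ by (3) and (10), with $\varphi$ and $\psi$ of class $C^\infty$.

If the family is separated, Lemma 4 shows that Proposition 1 (c) applies at every point of $\Omega$. In that case $F\in\mathcal F_n(\kappa_0)$ for an absolute constant $\kappa_0$, and $F$ has the additional properties stated in the theorem.

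For a fixed $x\in\Omega$, the inequality $|a_j(x)|>\delta/2$ and (9) imply $|(\Pi x)^Ty^j|>\delta\sqrt n/384$. Since $\|\Pi x\|\le\sqrt n$, the spherical cap estimate [2, Lemma 2.2] gives

$$\mathbb P\big(|a_j(x)|>\delta/2\big)\le2e^{-\alpha\beta n}. \tag{13}$$

The same bound holds for any random point of $\Omega$ that is independent of $y^j$.

For $0\le\ell<T$, let $F^{(\ell)}$ be the map obtained from the same construction after replacing $a_j$ by zero for all $j>\ell$. By Lemma 3 (c), $F^{(\ell)}$ depends only on $y^0,\dots,y^{\ell+1}$.

Suppose that $a_j(x)\le\delta/2$ for all $j>\ell$. Then these functions are at most $\delta/2+384\nu<\delta$ on $\mathcal B(x)$. Replacing them by zero does not change $b$ on this ball, so $F=F^{(\ell)}$ near $x$.

Consider an auxiliary run of the method in which the $\ell$-th query $x^\ell$ is answered with $F^{(\ell-1)}$. There are at most $T$ queries. The point $x^\ell$ depends only on the seed and on $y^0,\dots,y^{\ell-1}$. Let $E_1$ be the event that the family is separated, and let $E_2$ be the event that

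$$a_j(x^\ell)\le\delta/2\quad\text{for all queries } x^\ell \text{ and all } j\ge\ell .$$

Apply (13) to the points $\sigma^i/2$ with $i\ne j$ and to the points $x^\ell$ with $\ell\le j$. For large $n$, this gives

$$\mathbb P(E_1\cap E_2)\ge1-6T^2e^{-\alpha\beta n}\ge1-24e^{-2cn}\ge1-e^{-cn}.$$

On $E_2$, every answer in the auxiliary run is also the correct answer for $F$. By induction, the true run coincides with the auxiliary run. Furthermore, $a_T(x^\ell)\le\delta/2$ for every query. On $E_1\cap E_2$, each query therefore satisfies condition (i) of Lemma 4, and (12) follows from Proposition 1 (b).

Finally, $\mathbb P(E_2\mid E_1)\ge1-e^{-cn}$. Hence there is a fixed separated family for which $E_2$ has at least this probability over the seed. □

The residual level in (12) is exactly where the difficulty ends. Once a point with $\|F(x)\|_\infty<1$ is known, Algorithm 1 below reaches the region of quadratic convergence in $O(\kappa^3\sqrt n)$ steps.

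Kellogg's theorem [15] gives uniqueness of the fixed point of a smooth self-map $G$ of a convex body, provided that there is no fixed point on the boundary and $1$ is never an eigenvalue of $G'$. Even a uniform version of this hypothesis does not make the fixed point easy to compute.

**Corollary 1** *Let $n\ge n_0$. For every randomized method making at most $e^{cn}$ queries in $\Omega$, there is a $C^\infty$ map $G:\Omega\to\operatorname{int}\Omega$ with the following properties. Both $G$ and $G'$ are $2\kappa_0$-Lipschitz, $\|(I-G')^{-1}\|\le12\kappa_0$ on $\Omega$, and with probability at least $1-e^{-cn}$ every query satisfies $\|x-G(x)\|_\infty\ge\frac1{12}$.*

*Proof* Take $G(x):=x-F(x)/12$ in Theorem 1. By Proposition 1 (a), $G$ changes each component by at most $\frac14$. It moves every component with $|x_i|\ge\frac34$ strictly towards zero. Hence $G(\Omega)\subseteq\operatorname{int}\Omega$, and the other statements are immediate. □

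### 4.3 Explicitly given systems

Proposition 1 also gives a hardness result for methods that may inspect the formula for $F$. For this we need a deterministic substitute for Lemma 2.

**Lemma 5** *Given $k\in\mathbb N$ and a rational $\rho\in(0,\frac12]$, one can construct a rational $n\times k$ matrix $Q$ in time polynomial in $k$, $1/\rho$ and the length of $\rho$, such that:*

(a) *every row of $Q$ has $\ell_1$-norm at most one;*

(b) *$Q^TQ=n\lambda I$ with $(20k)^{-2}\le\lambda\le k^{-2}$;*

(c) *the range of $Q$ is $(\rho,\tau)$-spread, where $n$ and $1/\tau$ are polynomially bounded in $k$ and $1/\rho$.*

*Proof* Take a multiset $Z\subseteq\{\pm1\}^k$ whose uniform distribution has four-wise independent unbiased components. One bit of the values of a random polynomial of degree at most three over $GF(2^s)$, with $k<2^s\le2k$, gives such a multiset of size $2^{4s}$. Identify $Z$ with the vertices of the $8$-regular Margulis expander [12].

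Let $M$ be an integer. For every walk $\zeta^1,\dots,\zeta^M$ in this graph and every $\epsilon\in\{\pm1\}^M$, include the row

$$q:=\frac1k\sum_{\ell=1}^M20^{-\ell}\epsilon_\ell\,\zeta^\ell .$$

Then $n=|Z|\,8^{M-1}2^M$, and (a) is clear. Averaging $qq^T$ gives (b) with $\lambda=k^{-2}\sum_{\ell\le M}400^{-\ell}$.

Fix a unit vector $u\in\mathbb R^k$, and call $\zeta\in Z$ *good* if $\frac12\le|\zeta^Tu|\le4$. The second moment of $\zeta^Tu$ is one and its fourth moment is at most three. By the Paley–Zygmund and Markov inequalities, the fraction of good vertices is at least $\frac3{16}-\frac1{16}=\frac18$. By the Chernoff bound for expander walks [10], all but a fraction $e^{-\Omega(M)}$ of the walks have at least $M/16$ good positions.

Fix such a walk and the signs at its other positions. Two different sign choices at the good positions give values of $kq^Tu$ that differ by at least

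$$2\cdot20^{-M}\Big(\frac12-\frac4{19}\Big)>\frac12\,20^{-M}.$$

With $\tau:=\frac14 20^{-M}$, at most one of these choices satisfies $|kq^Tu|<\tau$.

Thus $|q^Tu|\ge\tau/k\ge\tau\|Qu\|/\sqrt n$ for all but a fraction $e^{-\Omega(M)}+2^{-M/16}$ of the rows. A suitable $M=O(\log(1/\rho))$ proves (c). □

We reduce from the PPAD-complete problem PURE-CIRCUIT [7]. An instance has $k$ nodes, each of which is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem 2** *From an instance of PURE-CIRCUIT with $k$ nodes, one can construct in polynomial time numbers $n,\kappa\le\operatorname{poly}(k)$ and a formula for a piecewise polynomial $C^2$ map $F$ satisfying Assumptions 1 and 2 (a), with the following property. A solution of the instance can be computed in polynomial time from any rational $x\in\Omega$ such that*

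$$\|F(x)\|_\infty<1\qquad\text{or}\qquad\sigma_{\min}(J(x))<1/\kappa. \tag{14}$$

*Hence finding such a point is PPAD-hard.*

*Proof* We first encode the gates by a smooth map $\hat g:\mathbb R^k\to[-\frac12,\frac12]^k$, in the spirit of [4]. Choose $\varphi,\psi$ piecewise polynomial, and put $\vartheta(s):=\frac12\varphi(8s)$. For a NOR gate with inputs $i,j$ and output $l$, set

$$\hat g_l(t):=\big(\tfrac12-\vartheta(t_i)\big)\big(\tfrac12-\vartheta(t_j)\big)-\tfrac12 .$$

For a PURIFY gate with input $i$ and outputs $j,l$, set $\hat g_j(t):=\vartheta(t_i+\frac18)$ and $\hat g_l(t):=\vartheta(t_i-\frac18)$.

Read $t_i\ge\frac14$ as $1$, read $t_i\le-\frac14$ as $0$, and read all other values as $\bot$. Inspection of the gates shows that $\|t-\hat g(t)\|_\infty\le\frac14$ yields a solution.

Put $\xi:=1/(80k)$ and $\rho:=\xi^2/12$. Take $Q$ from Lemma 5, let $V$ be its range, and define

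$$t(x):=Q^Tx/(n\lambda),\qquad g(x):=Q\,\hat g(t(x)).$$

Assumption 3 holds with $K$ and $1/\tau$ polynomially bounded in $k$. Let $F$ and $\kappa$ be given by Proposition 1.

If $t=t(x)$ does not yield a solution, then

$$\|x-g(x)\|\ge\|\Pi(x-g(x))\|=\sqrt{n\lambda}\,\|t-\hat g(t)\|\ge\xi\sqrt n .$$

In that case, Proposition 1 (b) and (c) exclude both alternatives in (14). □

The maps in Theorem 2 may have singular Jacobians near their solutions. This is why the second alternative appears in (14).

## 5 An active-set Newton method

We now prove the upper bound. The method releases the variables block by block and follows short paths with projected Newton steps. Adding equations successively is a classical device in fixed point computation [17], and it is also used in [6]. Here uniform nonsingularity keeps the paths short, and a volume estimate shows how often a random point gives access to the next one.

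### 5.1 Algorithm

Let $F\in\mathcal F_n(\kappa,\mathcal K)$ with $\kappa$ and $\mathcal K$ known, and put $\Delta:=1/(4\kappa^2)$. For $k\in\mathcal K$, an admissible pair $(z,v)$ and $u\in\Omega_k$, the projected Newton step is

$$u^+:=P_{\Omega_k}\Big(u-J^{[k]}(u,v)^{-1}\big(F^{[k]}(u,v)-z\big)\Big). \tag{15}$$

It costs one query. Taylor's formula and the nonexpansiveness of the projection give

$$\|u^+-U_k(z,v)\|\le\tfrac12\kappa^2\,\|u-U_k(z,v)\|^2. \tag{16}$$

**Algorithm 1** *(Continuation of $u\in\Omega_k$ from an admissible pair $(z,v)$ to an admissible pair $(z',v')$)*

(a) Set $N:=\lceil(\kappa\|z'-z\|+\kappa^2\|v'-v\|)/\Delta\rceil$.

(b) For $i=1,\dots,N$, replace $u$ by the point (15) for the pair $(z,v)+\frac iN(z'-z,v'-v)$.

**Lemma 6** *If the input of Algorithm 1 is within distance $\Delta$ of $U_k(z,v)$, then its output is within distance $\Delta$ of $U_k(z',v')$.*

*Proof* By (2), each change of the pair moves the exact solution by at most $\Delta$. By (16), an error of at most $2\Delta$ is reduced to at most $2\kappa^2\Delta^2\le\Delta$. The result follows by induction. □

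**Algorithm 2** *(Active-set Newton method with random restarts)*

(S.0) Choose $\varepsilon\in(0,\frac12]$, and set $j:=1$.

(S.1) Put $k':=k_{j-1}$ and $k:=k_j$. Draw the first $k-k'$ components of $v\in\Omega_{n-k'}$ independently and uniformly from $[-1,1]$, and set the others to zero.

(S.2) If $j=1$, put $x:=v$. Otherwise, apply Algorithm 1 with order $k'$ to $u^{j-1}$, from $(0,0)$ to $(0,v)$. Call the result $u$, and put $x:=(u,v)$.

(S.3) Compute $z:=F^{[k]}(x)$. If $\|z\|_\infty\ge1$, go to (S.1).

(S.4) Apply Algorithm 1 with order $k$ to $(x_1,\dots,x_k)$, from $(z,0)$ to $(0,0)$. Call the result $u^j$.

(S.5) If $j<m$, increase $j$ by one and go to (S.1). Otherwise, starting from $u^m$, perform $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps (15) with $k=n$ and $z=0$, and return the result.

### 5.2 Complexity

**Theorem 3** *Let $F\in\mathcal F_n(\kappa,\mathcal K)$. With probability one, Algorithm 2 returns a point $x\in\Omega$ with $\|F(x)\|\le\varepsilon$. It uses only $F$ and $J$, and its expected number of queries is at most*

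$$R:=10\,m\,\kappa^4\sqrt w\,(4\kappa^3)^w+\lceil\log_2\log_2(1/\varepsilon)\rceil .$$

*Proof* When (S.4) is reached, $(x_1,\dots,x_k)=U_k(z,0)$ by Lemma 1. Lemma 6 therefore gives $\|u^j-U_{k_j}(0,0)\|\le\Delta$ for every $j$. By the same lemma, the point $x$ in (S.2) is within distance $\Delta$ of

$$\bar x(v):=(U_{k'}(0,v),v),$$

where $\bar x(v):=v$ if $j=1$.

We next bound the probability of passing the test in (S.3). Put $l:=k-k'\le w$, and identify $v$ with its first $l$ components. Let $G(v)$ consist of the components $k'+1,\dots,k$ of $F(\bar x(v))$. By (2), the map $G:\Omega_l\to\mathbb R^l$ is $2\kappa^3$-Lipschitz.

The image of $G$ contains $[-\frac12,\frac12]^l$. Indeed, let $\zeta$ belong to this cube and write $U_k((0,\zeta),0)=(u,v)$. Uniqueness for the order $k'$ shows that $(u,v,0)=\bar x(v)$, and hence $G(v)=\zeta$.

The set $\{v\in\Omega_l:\|G(v)\|_\infty\le\frac12\}$ is thus mapped onto a cube of volume one. Its volume is therefore at least $(2\kappa^3)^{-l}$, and its probability is at least $(4\kappa^3)^{-w}$. For $v$ in this set, $\|z\|_\infty\le\frac12+\kappa\Delta<1$. So the expected number of trials for each $j$ is at most $(4\kappa^3)^w$.

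One trial costs at most $\lceil4\kappa^4\sqrt w\rceil+1\le6\kappa^4\sqrt w$ queries. In (S.4) we have $\|z\|\le\kappa\Delta+\sqrt w\le2\sqrt w$, so this step costs at most $9\kappa^4\sqrt w$ queries. Summing over $j$ and using $(4\kappa^3)^w\ge4$ gives the bound $R$, including the output.

Finally, by (16), after $s$ steps in (S.5) the distance to the solution is at most $2\kappa^{-2}8^{-2^s}$. The residual is then at most $2^{-2^s}$, which proves the claimed accuracy. □

Let $\operatorname{comp}(\kappa,\mathcal K,\varepsilon)$ be the least number of queries with which some randomized method achieves $\|F(x)\|\le\varepsilon$, with probability at least $\frac12$, for every $F\in\mathcal F_n(\kappa,\mathcal K)$. We enlarge $n_0$, if necessary, so that $e^{-cn_0}<\frac12$.

**Corollary 2** *Let $\kappa\ge\kappa_0$ and $\varepsilon\in(0,\frac12]$. Then $\operatorname{comp}(\kappa,\mathcal K,\varepsilon)\le2R$, and*

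$$\operatorname{comp}(\kappa,\mathcal K,\varepsilon)\ge e^{cw}\qquad\text{if } w\ge n_0 .$$

*For fixed $\kappa$ and $\varepsilon$ in these ranges, the complexity of $\mathcal F_n(\kappa)$ is therefore $e^{\Theta(n)}$. A sequence of classes $\mathcal F_n(\kappa,\mathcal K_n)$ has polynomially bounded complexity if and only if its largest gaps satisfy $w_n=O(\log n)$.*

*Proof* The upper bound follows from Theorem 3 and Markov's inequality.

For the lower bound, choose a block of $w$ variables between two consecutive orders. Let $F$ act on this block as a map from $\mathcal F_w(\kappa_0)$, and put $F_i(x):=x_i$ for all other indices. Every $J^{[k]}$ with $k\in\mathcal K$ is block diagonal and contains either all of the chosen block or none of it. Hence $F\in\mathcal F_n(\kappa,\mathcal K)$.

A method for this class thus gives a method for $\mathcal F_w(\kappa_0)$ with the same number of queries, and Theorem 1 applies. □

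## 6 Final remarks

A certified, unique and well-conditioned solution of a box-constrained system can be exponentially hard to find. On the class $\mathcal F_n(\kappa_0)$, no nonmonotonicity strategy or radius rule can improve on random restarts by more than the base of the exponential. What does help is the nonsingularity of reduced Jacobians. In the local theory, this appears as an extra requirement of active-set steps. Imposed uniformly on the box, along a chain of leading submatrices with at most logarithmic gaps, it gives polynomial complexity under the sign condition.

The lower bound is asymptotic. Our constant $\kappa_0$ is very large and $c$ is very small, so it makes no prediction for test problems of moderate size. We do not know the smallest $\kappa$ for which the complexity is exponential. Our maps have a unique zero and are local diffeomorphisms, but we have not shown that they can be chosen injective on the box. Whether injectivity together with Assumptions 1 and 2 permits a polynomial method is left open.
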